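# Which Brackets Learn the Maximal Lottery: Three Candidates and No Other Number

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to train a generative model from pairwise feedback is to sample $N$ responses, play them off in a knockout bracket, and refit the model on the winners. When preferences are intransitive, the natural target is the maximal lottery, or Nash policy. Three candidates are known to reach it, and larger brackets have been reported to be stabilizing as well. We show that the population dynamics converge to a maximal lottery, for every preference matrix and every full-support initial policy, if and only if $N=3$. For every bracket with $N\ge4$, we construct a finite instance with a periodic orbit. We also construct a countable instance in which the support of the maximal lottery dies out exponentially fast from an open set of initial policies. For $N=2$, we prove a conjecture of Laslier and Laslier: on every tournament without a Condorcet winner, the sampled process almost surely has no limit.

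## 1 Introduction

Generative models are often retrained on a curated selection of their own outputs (Dong et al., 2023; Ferbach et al., 2024). If the curator can only compare two responses at a time, a standard way to select one of $N$ candidates is a knockout tournament (Zhao et al., 2023). The current model then determines which responses are compared, and the winners determine the next model.

When comparisons come from a single reward function, curation concentrates the model on high-reward responses. Preferences pooled over a population can be cyclic, however. The usual target is then a *maximal lottery*: a distribution that wins at least half of the time against every response (Fishburn, 1984; Munos et al., 2024). Which brackets lead to it?

Laslier and Laslier (2017) studied the two smallest brackets on deterministic preferences. With three candidates, they proved almost sure convergence to the maximal lottery. With two, they proved almost sure non-convergence when the maximal lottery has full support, and conjectured that this restriction is unnecessary. In an equivalent ecological model, Grilli et al. (2017) obtained global stability with three candidates. They reported that longer ladders, in which the current winner meets one newcomer at a time, are also stabilizing. To our knowledge, whether such convergence holds on all instances was open for every bracket with four or more candidates.

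We first treat small brackets (Section 3), where our contribution is a proof of the two-candidate conjecture. The difficulty is that responses outside the maximal lottery can decay more slowly than the sampling noise. We remove their effect by constructing an exactly conserved quantity.

We then show that every larger bracket fails, whatever its shape (Section 4). With four or more candidates, some response faces differently distributed opponents in different rounds. Selection can then penalize two responses whose even mixture beats everything else. We use this effect to construct periodic orbits and to drive the maximal lottery to extinction.

The resulting classification concerns the population dynamics. For the sampled process with $N\ge4$, we prove failure only for large balanced brackets.

### 1.1 Related work

**Self-consuming training loops.** Ferbach et al. (2024) analyze retraining curated by a fixed reward, and Wei et al. (2026) let the reward evolve with the model. Chen et al. (2026) show that iterated IPO and DPO can oscillate on rock–paper–scissors, by linearizing at the uniform policy. Proposition 9 uses the same instance and the same kind of calculation. Our main counterexamples lie far from equilibrium and require a different method.

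**Dynamics for maximal lotteries.** The two-candidate population dynamics are the replicator equation of a zero-sum game (Akin and Losert, 1984). Brandl and Brandt (2024) approximate maximal lotteries with a two-candidate urn that includes mutation. Fischer et al. (2011) study the winner of a single random bracket, including oscillations as the depth of a balanced bracket grows. We fix the bracket and update its input distribution.

**Selection against dominated strategies.** Hofbauer and Weibull (1996) connect the elimination of strategies dominated by mixtures to the convexity of growth rates. We borrow their device of adding strategies to a game whose dynamics keep moving. Here the preferences must remain zero-sum, and the persistent motion must itself be constructed.

## 2 Preliminaries

The response set is $[K]$ unless we say that it is countable. We use the following objects.

- A *preference matrix* $P$ has entries in $[0,1]$ with $P_{ij}+P_{ji}=1$. Its *margin matrix* is $A=P-P^\top$. It is a *tournament* if $P_{ij}\in\{0,1\}$ for $i\ne j$.
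- A *policy* is a distribution $p$ over responses. A policy $p^\star$ is a *maximal lottery* if $Ap^\star\le0$ entrywise.
- A *bracket* is a rooted full binary tree with $N\ge2$ leaves. The leaves receive independent draws from $p$. At each internal node, the winners of the two children are compared independently according to $P$. We write $s_v(p)$ for the law of the winner at node $v$, and $F(p)$ for this law at the root.

For finite $K$, some maximal lottery is *strictly complementary*: $(Ap^\star)_i=0$ on its support and $(Ap^\star)_i<0$ elsewhere (Tucker, 1956). A tournament has a unique maximal lottery, which is a point mass exactly when there is a Condorcet winner (Laffond et al., 1993).

### 2.1 Retraining as a growth process

The *sampled process* maintains a dataset that initially contains every response at least once. When the dataset has size $t$, the policy $p_t$ is its empirical distribution, and one draw from $F(p_t)$ is added. The corresponding population dynamics, in logarithmic time, are given by the *retraining flow*

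$$\dot p=F(p)-p. \tag{1}$$

This is also the small-step limit of $p\leftarrow(1-\eta)p+\eta F(p)$.

For a leaf $\ell$, let $O(\ell)$ be the set of siblings of the non-root nodes on the path from $\ell$ to the root. These nodes supply the opponents of $\ell$. For $y$ indexed by the non-root nodes, define

$$R(y)=\sum_{\ell}\prod_{v\in O(\ell)}\frac{1+y_v}{2}=1+L(y)+Q(y)+O(|y|^3),$$

where $L$ is linear and $Q$ is quadratic. Set $\mu=L(\mathbf 1)>0$. Note that $R(\mathbf 1)=N$ and $R(-\mathbf 1)=0$.

**Proposition 1.** *Along the retraining flow,*

$$\frac{d}{dt}\log p_i=R(y)-1,\qquad y_v=(As_v(p))_i. \tag{2}$$

Thus the growth of a response depends only on its margins against the winners of the sub-brackets. All proofs are in the appendices.

## 3 Brackets with Two or Three Candidates

### 3.1 Three candidates reach a maximal lottery

We record the positive result in the generality needed below. It uses the entropy argument of Laslier and Laslier (2017) and Grilli et al. (2017), and we claim no novelty for it.

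**Proposition 2.** *Let $p(0)$ have full support.*

1. *If $N\le3$, then on any finite or countable response set, every maximal lottery satisfies $\int_0^\infty p^{\star\top}Ap(t)\,dt\le \mathrm{KL}(p^\star\|p(0))$.*
2. *If $N=3$ and the response set is finite, then $p(t)$ converges to a maximal lottery.*

### 3.2 Two candidates never settle

**Theorem 3.** *Let $N=2$. Suppose that the maximal lottery is unique and is not a point mass. Then the sampled process $p_t$ almost surely has no limit. In particular, this holds for every tournament without a Condorcet winner.*

This proves the conjecture of Laslier and Laslier, and extends it to noisy preferences. The maximal lottery has no linearly unstable direction here, so the usual non-convergence theorem for unstable points does not apply.

## 4 Brackets with Four or More Candidates

### 4.1 Selection can penalize a neutral pair

Consider two rare responses with opposite margin vectors $b$ and $-b$. Their even mixture ties with the population. By (2), their growth rates sum to $2Q(y)+O(|y|^4)$. This is nonnegative for $N\le3$. For larger brackets it can be negative at a given moment. We need it to remain negative when integrated over an entire trajectory.

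Put $\nu=N-1$ and $G(t)=(1+e^{\nu t})^{-1/\nu}$, which solves $\dot G=G^N-G$.

**Definition 4.** An *episode* consists of a finite set $X$ with a preference matrix, a full-support law $\pi$ on $X$, and a duration $\tau\ge1$. Add a response $Z$ that always loses to all others, and a response $Z'$ that always beats all others. The *trajectory* of the episode is the solution of (1) on $\mathbb R$ with

$$p(Z)=G(t),\qquad p(X)=x(t):=G(t-\tau)-G(t),$$

whose conditional law on $X$ tends to $\pi$ as $t\to-\infty$. Let $\sigma_v(t)$ be the restriction of $s_v(p(t))$ to $X$. For $b\in\mathbb R^X$, define

$$\Psi(b)=\int_{\mathbb R}\Big[R\big((b^\top\sigma_v(t))_v\big)-1\Big]dt .$$

Appendix C.1 shows that the trajectory exists. In it, $X$ displaces $Z$, dominates for a time of about $\tau$, and is displaced by $Z'$. The polynomial $\Psi(b)$ is the total log-growth of an infinitesimal outsider that has margins $b$ against $X$ and ties with $Z$ and $Z'$.

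**Theorem 5.** *For every bracket with $N\ge4$, there are an episode and a vector $b\in(-\frac12,\frac12)^X$ such that $\Psi(b)+\Psi(-b)<0$.*

The proof first obtains a negative value using formal responses with complex winning probabilities. Analytic continuation then replaces them by finitely many valid responses.

### 4.2 Every larger bracket can cycle

**Theorem 6.** *For every bracket with $N\ge4$, there is a finite preference matrix for which the retraining flow has a nonconstant periodic orbit of full-support policies. At every point of the orbit, some response beats the current policy with probability at least $0.7$.*

The construction arranges many episodes in a ring. Each response gains more on its way up than it loses on its way down, so an additional loss is needed to close the orbit. A few permanently rare responses supply this loss. Theorem 5 allows them to do so without growing themselves.

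For $N=2$ on rock–paper–scissors, the flow conserves $p_1p_2p_3$. It therefore cannot reach the uniform maximal lottery from any other policy. Together with Proposition 2 and Theorem 6, this gives the classification.

**Corollary 7.** *The retraining flow of a bracket converges to a maximal lottery, for every finite preference matrix and every full-support initial policy, if and only if $N=3$.*

### 4.3 The maximal lottery can go extinct

Theorem 6 does not assert that the orbit is stable. On a countable response set, such as the set of finite strings, we obtain a failure that persists under perturbations of the initial policy.

**Theorem 8.** *For every bracket with $N\ge4$, there are a countable instance with two distinguished responses $+$ and $-$, a full-support law $q^0$ on the other responses, and constants $\gamma,c,\eta_0>0$ with the following properties.*

1. *The uniform lottery $p^\star$ on $\{+,-\}$ ties with both of them and has margin $\gamma$ over every other response. Hence $p^\star$ is maximal, and every maximal lottery is supported on $\{+,-\}$.*
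2. *If $0<p_\pm(0)\le\eta_0$ and $|\log(p_i(0)/q^0_i)|\le\eta_0$ for all other $i$, then $p_+(t)+p_-(t)\le e^{-ct}$ for all $t\ge0$.*

Here $\mathrm{KL}(p^\star\|p(0))$ is finite, yet the cumulative margin of $p^\star$ over the model grows linearly. So the first part of Proposition 2 holds exactly for $N\le3$.

For large balanced brackets, a local calculation also gives failure of the sampled process.

**Proposition 9.** *For the balanced bracket with $2^d$ leaves and $d\ge10$, there is a three-response instance on which the sampled process converges to the unique maximal lottery with probability zero.*

## 5 Conclusions

Among knockout brackets, only the three-candidate bracket makes the retraining flow converge to a maximal lottery on every instance. With two candidates the sampled process does not settle at a unique mixed optimum. With four or more, the flow can cycle or eliminate the optimal responses.

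Our counterexamples are worst-case constructions, and we have not optimized their size. It remains open whether every bracket with $N\ge4$ has an *attracting* cycle on some finite instance, as one would want for a full classification of the sampled process.

## Appendix A. Proof of Proposition 1

Condition on leaf $\ell$ holding response $i$. This leaf wins exactly when it beats the winner at every $v\in O(\ell)$. These subtrees are disjoint and do not contain $\ell$, so the events are independent. Their probabilities are $(Ps_v)_i=(1+y_v)/2$. Summing over leaves gives $F(p)_i=p_iR(y)$. ∎

The same argument inside a sub-bracket gives $s_v(p)_i=p_i(1+O(|y|))$. We also use $s_v(p)\le Np$ and $\|s_v(p)-s_v(q)\|_1\le N\|p-q\|_1$, which follow from a union bound and from coupling the leaves.

## Appendix B. Omitted Proofs in Section 3

### B.1 Proof of Proposition 2

For $N=2$, (2) gives $\frac d{dt}\mathrm{KL}(q\|p)=-q^\top Ap$. For $N=3$, let $s_i=p_i(1+(Ap)_i)\le2p_i$ be the law of the first-round winner. Then

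$$\frac d{dt}\mathrm{KL}(q\|p)=-q^\top Ap-\frac12q^\top As-\frac12\sum_iq_i(Ap)_i^2. \tag{3}$$

If $q$ is maximal, each term is nonpositive. Integrating proves part 1.

For part 2, take $q$ strictly complementary, with support $S$. Integrating (3) shows that $p(S^c)+\sum_{i\in S}(Ap)_i^2$ is integrable in time. Hence some limit point $\bar p$ is supported in $S$ and satisfies $(A\bar p)_i=0$ on $S$.

Applying (3) with $q=\bar p$ gives $\frac d{dt}\mathrm{KL}(\bar p\|p)\le2p(S^c)$. The right side is integrable, and the divergence tends to zero along a subsequence. Thus $p(t)\to\bar p$. If $(A\bar p)_j=g>0$ for some $j$, the growth rate of $j$ would tend to $\frac32g+\frac12g^2>0$, contradicting $p_j\le1$. So $\bar p$ is maximal. ∎

### B.2 Proof of Theorem 3

Let $S$ be the support of $p^\star$. By uniqueness, $p^\star$ is strictly complementary. Write $f(p)_i=p_i(Ap)_i$. If $I$ is the added response, then

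$$p_{t+1}-p_t=\frac{e_I-p_t}{t+1},\qquad \mathbb E[e_I-p_t\mid\mathcal F_t]=f(p_t).$$

**Step 1: the only possible limit is $p^\star$.** We use the discrete entropy of Laslier and Laslier. Let $h(n)=\sum_{k=1}^{n-1}1/k$ and

$$D_t=\sum_ip^\star_i\big(h(t)-h(tp_{t,i})\big)\ge\sum_ip_i^\star\log(1/p_{t,i}).$$

Its conditional drift is $-p^{\star\top}Ap_t/t\le-c\,p_t(S^c)/t$ for some $c>0$. By supermartingale convergence, almost surely $\inf_tp_{t,i}>0$ for $i\in S$ and $\sum_tp_t(S^c)/t<\infty$.

Suppose $p_t\to\bar p$. Then $\bar p$ has support exactly $S$. The martingale part of $p_t$ converges, so $\sum_tf(p_t)/(t+1)$ converges and $f(\bar p)=0$. Thus $(A\bar p)_i=0$ on $S$. For small $\epsilon$, the policy $(1-\epsilon)p^\star+\epsilon\bar p$ is maximal, so $\bar p=p^\star$.

**Step 2: a conserved quantity.** Let $\varphi_s$ be the flow of $f$ near $p^\star$ in $\mathbb R^K$, where coordinates outside $S$ may be negative. Define

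$$V(p)=\sum_{i\in S}\Big(p_i^\star\log\frac{p_i^\star}{p_i}-p_i^\star+p_i\Big)\asymp\sum_{i\in S}(p_i-p_i^\star)^2.$$

Skew-symmetry gives

$$\nabla V\cdot f=g(p):=\sum_{j\notin S}p_j\,(A(p^\star-p))_j.$$

The Jacobian $Df(p^\star)$ is block triangular. Its $S$-block is similar to a skew-symmetric matrix, and its other eigenvalues are $(Ap^\star)_j<0$. We can therefore choose $c>0$, an inner product, and a ball $U_1$ around $p^\star$ on which

$$(Ap)_j\le-c\quad(j\notin S),\qquad\langle v,Df(p)v\rangle\le\tfrac c{10}|v|^2.$$

While an orbit stays in $U_1$, its coordinates outside $S$ decay at least as fast as $e^{-cs}$. Hence $V$ increases by at most $C\sum_{j\notin S}|p_j|$. It follows that orbits from a smaller ball $U_2$ never leave $U_1$.

On $U_2$, the variational equations give $\|D\varphi_s\|\le e^{cs/10}$ and $\|D^2\varphi_s\|\le Ce^{cs/5}$. Also

$$\varphi_s(p)_j=p_j\exp\int_0^s(A\varphi_u(p))_j\,du .$$

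So $g\circ\varphi_s$ and its first two derivatives are $O(e^{-cs/2})$. Therefore

$$\Phi(p):=\lim_{s\to\infty}V(\varphi_s(p))=V(p)+\int_0^\infty g(\varphi_s(p))\,ds$$

is $C^2$ on $U_2$. It is nonnegative, satisfies $\nabla\Phi\cdot f=0$, and equals $V$ on $\mathbb R^S$. A nonnegative $C^2$ function satisfies $|\nabla\Phi|^2\le C\Phi$ on a smaller ball $U$.

For $p_t\in U$ and large $t$, Taylor expansion now gives

$$\Phi(p_{t+1})-\Phi(p_t)=\zeta_{t+1}+r_{t+1},\qquad \zeta_{t+1}^2\le \frac{C\Phi(p_t)}{t^2},\qquad|r_{t+1}|\le \frac C{t^2},$$

where $\zeta_{t+1}$ is a martingale difference. Since $\Phi=V$ on $\mathbb R^S$,

$$\sum_ip_i^\star(e_i-p^\star)^\top D^2\Phi(p^\star)(e_i-p^\star)=|S|-1\ge1.$$

After shrinking $U$, continuity gives $\mathbb E[r_{t+1}\mid\mathcal F_t]\ge\kappa/t^2$ for some $\kappa>0$ and all large $t$.

**Step 3: escape.** Start in $U$ at a large time $t_1$, and put $W_t=t\Phi(p_t)$. Inside $U$, this process has bounded increments and conditional drift at least $\kappa/t$.

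Fix a large constant $B$. Let $t_2\ge t_1$ be the first time that $p_t\notin U$ or $W_t\ge B$. Optional stopping bounds $\mathbb E\sum_{t_1\le t<t_2}1/t$, so $t_2<\infty$ almost surely.

If $p_{t_2}\in U$, put $\phi=\Phi(p_{t_2})\ge B/t_2$ and continue until the process leaves $U$. The remainders $r_t$ have total absolute value at most $C/t_2\le\phi/4$. The stopped process thus has $\mathbb E\Phi\le2\phi$, and its martingale part has total variance at most $C\phi/t_2$. By Kolmogorov's inequality, that martingale ever exceeds $\phi/4$ in absolute value with probability at most $C/B\le1/2$. Otherwise the process either leaves $U$ or keeps $\Phi\ge\phi/2$.

Let $E_{t_1}$ be the event that $p_t\in U$ for all $t\ge t_1$ and $p_t\to p^\star$. We have shown $\Pr(E_{t_1}\mid\mathcal F_{t_1})\le1/2$. These events increase with $t_1$, so $\Pr(E_{t_1}\mid\mathcal F_t)\le1/2$ for all $t\ge t_1$. Lévy's zero–one law gives $\Pr(E_{t_1})=0$. A union over $t_1$ and Step 1 finish the proof. ∎

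## Appendix C. Omitted Proofs in Section 4

### C.1 Ordered chains

A *chain* is a response set divided into linearly ordered levels, where a higher level always beats a lower one. Each level is a single response or a copy of $X$.

The winner lies below a cut between levels exactly when all $N$ candidates do. So the mass $g$ below a cut obeys $\dot g=g^N-g$. It equals $G(t-t_c)$ for a constant $t_c$, which we call the *cut time*. The *duration* of a level is the difference between its two cut times, and is infinite for a top or bottom level.

Consider a copy of $X$ between cuts of masses $g_-<g_+$, with conditional law $u$. By (2), the growth rates of its members are polynomials in $(g_-,g_+,u)$ that coincide when $g_+=g_-$. Hence

$$\frac d{dt}\log u_k=(g_+-g_-)\,H_k(g_-,g_+,u) \tag{4}$$

for polynomials $H_k$. The cut equations and (4) together are equivalent to (1).

In an episode, $\int_{\mathbb R}x=\tau$. The time change $ds=x\,dt$ turns (4) into an equation on a finite interval. So the trajectory exists uniquely, and $|\log(u_k/\pi_k)|\le C\tau$. We will use

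$$G(t)\le e^{-t},\qquad1-G(t)\le e^{\nu t}. \tag{5}$$

**Lemma 10.** *Let $q(t)$ be a full-support solution of (1) on a chain, where copies of $X$ have duration $\tau$ and all levels have duration at least $1$. Let $p(t)$ solve (1) on a larger response set, with mass $\epsilon(t)\le1/2$ outside the chain and conditional law $\tilde p(t)$ on it. Put*

$$\eta=\sup_i\Big|\log\frac{\tilde p_i(t_0)}{q_i(t_0)}\Big|+\int_{t_0}^{t_1}\epsilon(t)\,dt.$$

*If $\eta$ is small enough, then $|\log(\tilde p_i/q_i)|\le C\eta$ for all $i$ throughout $[t_0,t_1]$. The constants depend only on the bracket and the episode.*

*Proof.* The growth rates of $\tilde p$ differ by $O(\epsilon)$ from those prescribed by (1) on the chain alone. Summing on either side of a cut gives

$$\dot g=g^N-g+O\big(\epsilon\min\{g,1-g\}\big).$$

Since $g-g^N\ge g(1-g)$, the phase $G^{-1}(g)$ advances at rate $1+O(\epsilon)$. Its initial error is $O(\eta)$, because $|\frac d{dt}\operatorname{logit}G|\ge1$. Thus every phase stays within $O(\eta)$ of its value under $q$.

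The mass of a level is the integral of $|G'|$ over a phase interval, whose length under $q$ is at least $1$. Since $|G''/G'|\le N$, every level mass has relative error $O(\eta)$.

For a copy of $X$, let $E(t)$ be the largest log-error of its conditional law, and let $x_q$ be its mass under $q$. By (4),

$$E(t)\le C\eta+C\int_{t_0}^tx_q(s)\big(\eta+E(s)\big)\,ds.$$

As $\int x_q\le\tau$, Grönwall's inequality gives $E=O(\eta)$. ∎

### C.2 Proof of Theorem 5

**Step 1: a negative direction for $Q$.** Define polynomials $J_v(w)$ by $J_v=1$ at leaves and $J_v=w(J_{v'}+J_{v''})$ at a node with children $v',v''$. They have nonnegative coefficients, $J_v(1/2)=1$, and the degree of $J_v$ is the height of $v$. Let $d\ge2$ be the height of the bracket.

We construct a real linear functional $\lambda$ on polynomials of degree less than $d$ such that

$$Q(\bar y)<0,\qquad\text{where }\bar y_v=\lambda(J_v)\text{ for non-root }v. \tag{6}$$

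Take $\lambda(f)=f(1/2)-\kappa\,[w^n]f$, where $[w^n]f$ is the coefficient of $w^n$. Then $\bar y_v=1-\kappa\,[w^n]J_v$. The form $Q$ has nonnegative coefficients, and each of its monomials involves two nodes at different depths. There are two cases.

- Both children of the root are internal. Take $n=d-1$. Only nodes at depth $1$ can have $[w^n]J_v>0$, and at least one does. Both nodes at depth $1$ occur in $Q$.
- One child of the root is a leaf. Since $N\ge4$, we have $d\ge3$. The other child does not occur in $Q$. Take $n=d-2$. Among the remaining non-root nodes, only those at depth $2$ can have $[w^n]J_v>0$, and at least one does. All nodes at depth $2$ occur in $Q$.

In both cases $Q(\bar y)$ is affine and strictly decreasing in $\kappa$. A large $\kappa$ gives (6).

**Step 2: formal probes.** Fix $\tau$, and let $|v|$ be the number of leaves below $v$. For $w\in\mathbb C$, set

$$a_v(w,t)=(1-w)\,G(t)^{|v|}+w\,G(t-\tau)^{|v|}.$$

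Define $J_v(w,t)=1$ at leaves and $J_v=a_{v''}J_{v'}+a_{v'}J_{v''}$ at internal nodes. Write $J$ for the value at the root.

For $w\in[0,1]$, these quantities describe an infinitesimal member of $X$ that beats the rest of $X$ with probability $w$. We call it a *probe*. It beats the winner at $v$ with probability $a_v$, and it grows at rate $J-1$. In particular, $\dot x=(J(\frac12,t)-1)x$. Set

$$\psi(w,t)=x(t)\exp\int_{-\infty}^t\big[J(w,s)-J(\tfrac12,s)\big]ds,\qquad Y_v(w,t)=J_v(w,t)\,\psi(w,t). \tag{7}$$

The integrand is $O(x(s))$, locally uniformly in $w$ and uniformly in $\tau$. For fixed $\tau$, the map $w\mapsto Y(w)=(Y_v(w,\cdot))_v$ is therefore entire with values in $L^2$.

By the identity theorem, a continuous linear functional that vanishes on $\{Y(w):0<w<1\}$ vanishes on every $Y(w)$. So every $Y(w)$ lies in the closed complex span of that family. The members of the family are real. Hence the real part of any linear combination of the $Y(w)$ lies in their closed real span.

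**Step 3: a negative integral.** Choose a real $\xi\ne0$ for which the polynomial equation $J_{\rm root}(w)=1+\mathrm i\xi$ has $d$ distinct roots $w_1,\dots,w_d$. Only finitely many $\xi$ are excluded. Lagrange interpolation gives coefficients $\alpha_r$ with $\lambda(f)=\sum_r\alpha_rf(w_r)$. Define

$$y(t)=\operatorname{Re}\sum_r\alpha_r\frac{Y(w_r,t)}{\psi(w_r,\tau/2)}.$$

The constants in this step are uniform over large $\tau$. On $[0,\tau]$, put $\varepsilon(t)=e^{-t}+e^{t-\tau}$. By (5), $J_v(w_r,t)=J_v(w_r)+O(\varepsilon(t))$. Since $|\int_{\tau/2}^t\varepsilon|\le2\varepsilon(t)$ and $\dot\psi=(J-1)\psi$,

$$\frac{\psi(w_r,t)}{\psi(w_r,\tau/2)}=e^{\mathrm i\xi(t-\tau/2)}+O(\varepsilon(t)).$$

Thus $y(t)=\cos(\xi(t-\tau/2))\,\bar y+O(\varepsilon(t))$ on $[0,\tau]$.

Outside this interval, (5) gives $x(t)\le e^{-\operatorname{dist}(t,[0,\tau])}$, while $x(0)$ and $x(\tau)$ are bounded below. By (7), $|y(t)|\le Ce^{-\operatorname{dist}(t,[0,\tau])}$ there. Therefore

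$$\int_{\mathbb R}Q(y(t))\,dt=\frac\tau2\,Q(\bar y)+O(1).$$

Fix $\tau$ so that this is negative. The integral is continuous on $L^2$. By Step 2, there are finitely many $w'_k\in(0,1)$ and real numbers $b_k$ with

$$\int_{\mathbb R}Q\Big(\sum_kb_kY(w'_k,t)\Big)dt<0. \tag{8}$$

**Step 4: a valid episode.** Let $X$ consist of a response $0$ and one response for each $k$. Response $k$ beats $0$ with probability $w'_k$, and the responses $k$ tie with each other. Set $\pi_k=\delta$, give the remaining mass to $0$, and put $b_0=0$.

By (4), $u_k=O(\delta)$ at all times. So response $k$ beats the winner at $v$ with probability $a_v(w_k',t)+O(\delta x(t))$. Integrating its growth rate gives

$$\sigma_v(t)_k=\delta\,Y_v(w'_k,t)+O(\delta^2x(t)).$$

For small $\delta$, (8) implies $\int Q((b^\top\sigma_v)_v)\,dt<0$. Finally,

$$\Psi(\beta b)+\Psi(-\beta b)=2\beta^2\int Q\big((b^\top\sigma_v)_v\big)dt+O(\beta^4),$$

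which is negative for small $\beta>0$. ∎

### C.3 Proof of Theorem 6

Fix the episode from Theorem 5. The set of vectors $b$ satisfying that theorem is open, so it contains a basis of $\mathbb R^X$. Let $(b^r)_r$ list this basis and its negatives. Then

$$\sum_rb^r=0,\qquad\sum_r\Psi(b^r)<0,$$

and the vectors $(b^r,\Psi(b^r))$ span $\mathbb R^X\times\mathbb R$.

**Step 1: the balance equations.** For vectors $m=(m_r)$ and $\theta=(\theta_r)$, define

$$\mathcal E(m,\theta)=\Big(-\mu\sum_rm_rb^r,\quad N-2-\mu\sum_rm_r\theta_r,\quad\big(\mu\theta_r+\Psi(b^r)\big)_r\Big).$$

This map vanishes at $\theta_r^0=-\Psi(b^r)/\mu$ and $m_r^0=(N-2)/|\sum_{r'}\Psi(b^{r'})|$.

Restrict $m-m^0$ to a subspace on which $m\mapsto\sum_rm_r(b^r,\Psi(b^r))$ is bijective onto $\mathbb R^X\times\mathbb R$. The derivative $\mathcal D$ of $\mathcal E$ at $\omega^0=(m^0,\theta^0)$ is then block triangular and invertible. Choose a small closed ball $\mathcal B$ around $\omega^0$ on which all $m_r>0$, and which $\omega\mapsto\omega-\mathcal D^{-1}\mathcal E(\omega)$ maps into the concentric ball of half the radius.

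**Step 2: the instance and the initial policy.** Let $T$ be a large integer, let $M=T^4$, and let $\omega=(m,\theta)\in\mathcal B$. The *ring* consists of responses $(j,k)$ with $j\in\mathbb Z_M$ and $k\in X\cup\{Z\}$. Write $X_j=\{j\}\times X$ and $Z_j=(j,Z)$. Add one *controller* $c_r$ for each $r$. The preferences are as follows.

- Each $X_j$ has the internal preferences of $X$.
- Every member of $X_j$ always beats $Z_j$. The response $Z_{j+1}$ always beats $Z_j$ and every member of $X_j$.
- Controller $c_r$ has margin $b^r_k$ against $(j,k)$ for $k\in X$, and margin $\theta_r/T$ against every $Z_j$.
- All other pairs tie.

This instance is invariant under shifts of $j$.

Set $j_k=0$ for $k\in X$ and $j_Z=1$. Representing $j$ in $\{0,\dots,M-1\}$, call $(j,k)$

- *core* if $j\le j_k$,
- *rising* if $j=j_k+1$,
- *waiting* if $j_k+2\le j\le M-2$,
- *falling* if $j=M-1$.

The core $\{Z_0\}\cup X_0\cup\{Z_1\}$ is a copy of the episode.

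We run the flow on $[-T/2,T/2]$. Initially, $X_0$ and $Z_1$ have their masses from the episode at time $-T/2$. Controller $c_r$ has mass $T^{-3}m_r/I_r$, where

$$I_r=\int_0^1\exp\big(\mu\theta_rs+\Psi(b^r)\mathbf 1\{s>\tfrac12\}\big)ds.$$

Write $z_{j,k}$ for the initial log-mass of $(j,k)$. The non-core values form a vector $z$ in the box $\mathcal Z$ given by

$$-NT\le z_{j,k}\le-T/4,\qquad\text{and}\qquad z_{j,k}\le-(\nu-\tfrac14)T\ \text{ for rising responses}.$$

The remaining mass goes to $Z_0$.

Let $\Delta_{j,k}$ and $\Gamma_r$ be the log-growth of $(j,k)$ and of $c_r$ over the window. These are continuous in $(z,\omega)$. All estimates below are uniform on $\mathcal Z\times\mathcal B$ as $T\to\infty$.

**Step 3: estimates over one window.** Suppose that the mass outside the core has stayed below $T^{-5/2}$ so far. By Lemma 10, the core follows the episode with log-error $O(T^{-3/2})$. Every growth rate can thus be evaluated against the episode, with integrated error $o(1)$.

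On the core, rising responses beat $Z_1$ and tie with the rest. By (5), their rate against the episode is $\nu\mathbf 1\{t>0\}+O(e^{-|t|})$. Falling responses lose to $Z_0$ and tie with the rest, so their rate is $-\mathbf 1\{t<0\}+O(e^{-|t|})$. Waiting responses tie with the entire core. Controller $c_r$ has rate

$$R\big((b^{r\top}\sigma_v(t))_v\big)-1+\frac{\mu\theta_r}T+O\Big(\frac{x(t)}T+T^{-3/2}\Big). \tag{9}$$

It follows that the controllers have mass $O(T^{-3})$, and the non-core ring responses have total mass $O(Me^{-T/4})\le e^{-T/5}$. The assumed bound therefore holds throughout the window. We obtain

$$
\begin{aligned}
z_{j_k,k}&=-\nu T/2+O(1),& z_{0,k}+\Delta_{0,k}&=-T/2+O(1),\\
\Delta_{j_k+1,k}&=\nu T/2+O(1),& \Delta_{M-1,k}&=-T/2+O(1).
\end{aligned}\tag{10}
$$

Integrating (9) gives $\Gamma_r=\mu\theta_r+\Psi(b^r)+o(1)$. Also $s_v(c_r)=p(c_r)(1+O(x(t)+1/T))$. By (9) and the choice of $I_r$,

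$$\int_{-T/2}^{T/2}s_v(c_r)\,dt=T^{-2}(m_r+o(1)).$$

A waiting response has nonzero margins only against controllers and non-core ring responses. The contribution of the controllers does not depend on $j$. So for waiting responses,

$$\Delta_{j,k}=\Delta^*_k+O(Te^{-T/5}), \tag{11}$$

where linearizing $R$ gives

$$\Delta_k^*=-\mu T^{-2}\Big(\sum_rm_rb^r_k+o(1)\Big)\quad(k\in X),\qquad\Delta^*_Z=-\mu T^{-3}\Big(\sum_rm_r\theta_r+o(1)\Big).$$

Define the mismatch around the ring by

$$\Sigma_k=z_{0,k}+\Delta_{0,k}+\sum_{j=j_k+1}^{M-1}\Delta_{j,k}-z_{j_k,k}.$$

There are $n_k=M-3-j_k$ waiting responses of type $k$. By (10) and (11), $\Sigma_k=(N-2)T+n_k\Delta_k^*+O(1)$. Hence

$$\mathcal E_T(z,\omega):=\big((\Sigma_k/T^2)_{k\in X},\ \Sigma_Z/T,\ (\Gamma_r)_r\big)\longrightarrow\mathcal E(\omega)$$

uniformly. For large $T$, the point $\hat\omega=\omega-\mathcal D^{-1}\mathcal E_T(z,\omega)$ lies in $\mathcal B$.

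**Step 4: closing the orbit.** Define $\hat z$ by

$$\hat z_{M-1,k}=z_{0,k}+\Delta_{0,k},\qquad\hat z_{M-2,k}=\hat z_{M-1,k}+\Delta_{M-1,k},$$

$$\hat z_{j-1,k}=\hat z_{j,k}+\Delta_{j,k}-\Sigma_k/n_k\qquad\text{for waiting }(j,k).$$

The definition of $\Sigma_k$ gives

$$\hat z_{j_k+1,k}=z_{j_k,k}-\Delta_{j_k+1,k}. \tag{12}$$

By (10), the values of $\hat z$ at $j=M-1$, $M-2$ and $j_k+1$ are $-T/2$, $-T$ and $-\nu T$, each up to $O(1)$. By (11), the intermediate values lie within $O(MTe^{-T/5})=o(1)$ of the linear interpolation between the last two. Thus $\hat z\in\mathcal Z$.

Brouwer's theorem gives a fixed point of $(z,\omega)\mapsto(\hat z,\hat\omega)$. At this point every $\Sigma_k$ and $\Gamma_r$ vanishes, so the controllers return to their initial masses. By the definition of $\hat z$ and (12), every $(j,k)\ne Z_1$ ends with the initial mass of $(j-1,k)$. The same holds for $Z_1$, because masses sum to one.

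Thus $p(T/2)$ is a shift of $p(-T/2)$. By shift invariance, the orbit returns to its starting point after time $MT$. It has full support and is nonconstant.

Finally, $(Ap)_{Z_1}+(Ap)_{Z_2}=1-o(1)$ throughout the window. One of these two responses therefore beats $p$ with probability at least $3/4-o(1)$. ∎

### C.4 Proof of Theorem 8

Take the episode and the vector $b$ from Theorem 5. Form the infinite chain

$$\cdots\prec Z_j\prec X_j\prec Z_{j+1}\prec\cdots,\qquad j\in\mathbb Z.$$

For $T\ge\tau+1$, let $q(t)$ be the solution in which $X_j$ has cut times $jT$ and $jT+\tau$, and has the episode's conditional law $u(t-jT)$. Set $q^0=q(0)$.

Choose $\kappa$ with $0<2\kappa<-\Psi(b)-\Psi(-b)$, and put $\theta_\pm=-(\Psi(\pm b)+\kappa)/\mu$. Then $\theta_++\theta_->0$. Add two responses $+$ and $-$ that tie with each other. Give them margins $\theta_\pm/T$ against every $Z_j$, and $\theta_\pm/T\pm b_k$ against member $k$ of every $X_j$. These are valid margins for large $T$. Part 1 holds with $\gamma=(\theta_++\theta_-)/(2T)$.

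Against $q(t)$, the growth rates of $\pm$ are $R(y)-1$, where

$$y_v=\theta_\pm/T\pm\sum_jb^\top\sigma_v(t-jT).$$

These rates are $T$-periodic. Since $|\sigma_v(t)|\le Ce^{-|t|}$, their integrals over a period tend to $\mu\theta_\pm+\Psi(\pm b)=-\kappa$ as $T\to\infty$. Fix $T$ so that both integrals are at most $-\kappa/2$, and put $c=\kappa/(4T)$.

Let $\epsilon=p_++p_-$. As long as $\epsilon(t)\le\sqrt{\eta_0}\,e^{-ct}$, Lemma 10 gives $\|p(t)-q(t)\|_1\le C\sqrt{\eta_0}$. The actual growth rates of $\pm$ are then within $C\sqrt{\eta_0}$ of the periodic ones, so

$$\epsilon(t)\le C\eta_0\exp\big(-(2c-C\sqrt{\eta_0})\,t\big).$$

For small $\eta_0$ this is strictly below $\sqrt{\eta_0}\,e^{-ct}$. By continuity, the bound holds for all $t\ge0$. ∎

### C.5 Proof of Proposition 9

Take rock–paper–scissors with margin $a=\sqrt3\tan\phi$, where $\phi=\min\{\pi/6,2\pi/d\}$. Its unique maximal lottery is uniform.

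The map $F$ is the $d$-fold iterate of $p_i\mapsto p_i(1+(Ap)_i)$. Its Jacobian at the uniform policy is $(I+A/3)^d$, with tangent eigenvalues $(1\pm\mathrm i\tan\phi)^d$. Their real part is $\cos(d\phi)/\cos^d\phi$. This equals $\frac12(4/3)^5$ for $d=10$, $(4/3)^5$ for $d=11$, and $\cos^{-d}\phi$ for $d\ge12$. In each case it exceeds $1$.

We apply Theorem 1 of Pemantle (1990). It concerns stochastic approximations with steps of order $1/t$, a $C^2$ drift, and bounded martingale noise whose positive part has conditional mean bounded below in every unit tangent direction near a given zero of the drift. If the Jacobian at that zero has an eigenvalue with positive real part, convergence to it has probability zero.

Here the drift is $F(p)-p$. The noise condition holds because every response is added with probability bounded below near the uniform policy. ∎
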